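\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,fullpage}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\Ind}[1]{\mathbf 1\{#1\}}
\newcommand{\cM}{\mathcal M}
\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{\bf Learning Confidence Sets at the Minimax Rate\\ using Support Vector Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A binary confidence-set classifier consists of two regions. Each may miss at most a fraction $\alpha$ of its class, and their overlap should be small. \citet{WQ18} learn the regions with a hinge-constrained support vector machine. For a kernel ball of radius $B$ and balanced classes, they prove an excess risk bound of order $B\log(1/\zeta)/(\alpha\sqrt n)$ at confidence $1-\zeta$. We give a one-pass learner that meets the same constraints and has excess risk of order $\sqrt{\{B^2+B\log(1/\zeta)\}/(n\alpha)}$ at every sample size. This rate is minimax optimal up to a universal constant, simultaneously in $n$, $\alpha$, $B$ and $\zeta$. A change of learner is necessary: constrained empirical risk minimization cannot beat $B/(\alpha\sqrt n)$, whichever tightened levels are prescribed for it. With a randomized decision, our learner also approaches the Bayes ambiguity.
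\end{abstract}

\noindent{\it Keywords:} Classification with confidence, Minimax rate, Neyman--Pearson classification, Support vector machine

\section{Introduction}

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent draws from an unknown distribution $P$ on $\cX\times\{-1,1\}$. In classification with confidence \citep{Lei14,SLW19}, a classifier reports $\{-1\}$, $\{1\}$ or $\{-1,1\}$. Its \emph{non-coverage rate} for class $j$ is the probability that the report omits $j$ when $Y=j$. Its \emph{ambiguity} is the probability that it reports both labels. One seeks the least ambiguity subject to a bound on each non-coverage rate. These bounds are meant to be small, so their effect on the required sample size matters.

\citet{WQ18} proposed the confidence support vector machine (CSVM), which uses a hinge loss in the objective and in both constraints. Their main finite-sample result, Theorem 4 of that paper, concerns empirical risk minimization with tightened constraints. With high probability the solution satisfies the population constraints exactly. For balanced classes and a common level $\alpha$, its excess hinge risk is of order $B\log(1/\zeta)/(\alpha\sqrt n)$. An excess risk of $\Delta$ is thus guaranteed by a sample of order $B^2\log^2(1/\zeta)/(\alpha^2\Delta^2)$.

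We keep the function class, the constraints and the benchmark of that theorem, and show that the optimal sample size is of order
\[
\frac{B^2+B\log(1/\zeta)}{\alpha\,\Delta^2}.
\]
The upper bound holds for every bounded kernel and every distribution, and it is attained in one pass through the data. The lower bound shows that both terms in the numerator are needed. We also prove that tightened empirical risk minimization does need order $B^2/(\alpha^2\Delta^2)$ observations in high dimension. The factor $1/\alpha$ that we gain therefore cannot come from a finer analysis of the CSVM.

The tightening argument is due to \citet{RT11}, whose bound for Neyman--Pearson (NP) classification contains the same term $1/(\alpha\sqrt n)$. The term appears again in the kernel method of \citet[Theorem 2]{ZWQ22}. \citet{WQ23} study a multi-class method with a nonconvex truncated hinge loss. For VC classes and the 0-1 loss, \citet{KK24} and \citet{KDH26} find minimax rates in $n$ and the VC dimension up to logarithmic factors. The exactly feasible rule of the latter paper has a constant that depends on the levels, and its surrogate-loss guarantee allows the constraints to be violated by order $n^{-1/2}$. Primal--dual methods for stochastic constraints are well established \citep{MYJ13,YNW17,ABR21}, and have been used for NP classification \citep{CO20}. In our problem the multipliers can be of order $1/\alpha$, and the usual analysis of these methods pays that factor in full. We know of no earlier dimension-free bound of order $(n\alpha)^{-1/2}$ for the hinge-constrained problem.

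Section~\ref{sec:back} fixes the notation and Section~\ref{sec:method} defines the learner. The theorems are stated in Section~\ref{sec:theory}, the main one being Theorem~\ref{thm:upper}. Section~\ref{sec:alg} treats computation and Section~\ref{sec:conc} lists open questions. All proofs are in the Supplementary Material at the end.

\section{Background and notations}\label{sec:back}

Write $\pi_j=P(Y=j)>0$ and $\eta(x)=P(Y=1\mid X=x)$. Let $P_j$ and $E_j$ denote probability and expectation given $Y=j$, and let $n_j$ be the number of observations in class $j$. A function $f$ and a threshold $\eps\ge0$ define the classifier that omits label $j$ when $jf(x)<-\eps$. Its hinge risk and its hinge non-coverage rates are
\[
R_H(f,\eps)=E\{1+\eps-Yf(X)\}_+,\qquad L_j(f,\eps)=E_j\{1-\eps-jf(X)\}_+ .
\]
Given levels $\alpha_{\pm1}\in(0,1]$, we call $(f,\eps)$ \emph{feasible} if $L_j(f,\eps)\le\alpha_j$ for both $j$. A feasible pair has non-coverage rates at most $\alpha_j$.

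Let $K$ be a measurable kernel with separable reproducing kernel Hilbert space $\cH$, scaled so that $K(x,x)\le1$. For $B\ge1$, define
\[
\cM=\{(h+b,\eps):\|h\|_{\cH}\le B,\ b\in\mathbb R,\ \eps\ge\eps_0\},
\]
and let $R_H^*$ be the infimum of $R_H$ over the feasible pairs in $\cM$. We take $\eps_0=0$, as in \citet{WQ18}, unless we specify $\eps_0=1$. The CSVM with levels $\alpha_j'$ solves
\begin{equation}\label{eq:erm}
\min_{(f,\eps)\in\cM}\widehat R_H(f,\eps)\quad\text{subject to}\quad \widehat L_j(f,\eps)\le\alpha_j',\quad j=\pm1,
\end{equation}
where hats denote sample averages. Theorem 4 of \citet{WQ18} takes $\alpha_j'=\alpha_j-\kappa/\sqrt{n_j}$ with $\kappa=\{6\log(1/\zeta)+1\}B$. It states that, for large enough $n_{\pm1}$ and with probability $1-6\zeta$, the solution is feasible and\footnote{Their uniform bound on $|h|$ is written $\sqrt{sr}$ and is $B$ here. The numbers $\nu_j$ in their statement are the levels $\alpha_j$ in their proof.}
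\begin{equation}\label{eq:old}
R_H(\hat f,\hat\eps)-R_H^*\le\frac{2\kappa}{\sqrt n}+\frac{4\kappa}{\min_j\alpha_j\,\min_j\sqrt{n_j}} .
\end{equation}
Our bounds depend instead on
\[
m_j=n\pi_j\alpha_j,\qquad m=\min\{m_{-1},m_1\}.
\]
Thus $m_j$ is the expected number of class-$j$ observations missed by a region with non-coverage rate $\alpha_j$.

\section{Learning confidence sets in one pass}\label{sec:method}

We first change coordinates. Put $u_j=1-\eps-jb$, and identify $(h+b,\eps)$ with $\theta=(h,u_1,u_{-1})$ in the Hilbert space $\cH\times\mathbb R^2$. Let $\psi_1(x)=(-K(x,\cdot),1,0)$ and $\psi_{-1}(x)=(K(x,\cdot),0,1)$. Then $\|\psi_j(x)\|^2\le2$, and
\[
z_j(x):=1-\eps-jf(x)=u_j-jh(x)=\langle\theta,\psi_j(x)\rangle,\qquad z_1+z_{-1}=2-2\eps .
\]
The risks become $L_j=E_j(z_j)_+$ and $R_H=\sum_j\pi_jE_j(2-z_{-j})_+$. The origin is the classifier that always reports both labels, with $L_j(0)=0$ and $R_H(0)=2$. By homogeneity and convexity,
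\begin{equation}\label{eq:shrink}
L_j(a\theta)=aL_j(\theta),\qquad R_H(a\theta)\le aR_H(\theta)+2(1-a),\qquad 0\le a\le1 .
\end{equation}
We search over the closed convex set
\[
\Theta=\{\theta:\|h\|_{\cH}\le B,\ |u_{\pm1}|\le2B,\ u_1+u_{-1}\le2-2\eps_0\}\subset\cM .
\]
On $\Theta$, observation $i$ has objective loss and constraint loss
\[
r_i(\theta)=\big(2-\langle\theta,\psi_{-Y_i}(X_i)\rangle\big)_+\in[0,5B],\qquad
\ell_i(\theta)=\big(\langle\theta,\psi_{Y_i}(X_i)\rangle\big)_+\in[0,3B].
\]

Fix $\zeta\in(0,1)$, and set $\tau=\log(9/\zeta)$, $D=B^2+B\tau$ and $T=\lfloor n/2\rfloor$. The learner has three steps.

\begin{enumerate}
\item \emph{Tuning.} Let $T_j$ count the labels equal to $j$ among $Y_{T+1},\dots,Y_{2T}$, and put $\hat m=\min_j\alpha_j(T_j-\tau)_+/2$. If $\hat m\le100D$, return $\hat\theta=0$. Otherwise set
\[
\delta=10\sqrt{D/\hat m},\qquad \Lambda=\frac{10T}{\hat m},\qquad \nu=\frac{\delta}{2\Lambda},\qquad \rho=\frac{\delta}{3B}.
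\]
\item \emph{Training.} Start from $\theta_1=0$ and weights $w_{1,1}=w_{-1,1}=1$. For $i=1,\dots,T$, let $\lambda_i=w_{Y_i,i}/(1+w_{1,i}+w_{-1,i})$ and compute
\begin{align*}
g_i&=-\Ind{r_i(\theta_i)>0}\,\psi_{-Y_i}(X_i)+\Lambda\lambda_i\Ind{\ell_i(\theta_i)>0}\,\psi_{Y_i}(X_i),\\
\theta_{i+1}&=\text{the projection of $\theta_i-\nu g_i$ onto $\Theta$},\\
w_{j,i+1}&=w_{j,i}\big[1+\rho\,\Ind{Y_i=j}\{\ell_i(\theta_i)-\alpha_j\}\big],\qquad j=\pm1 .
\end{align*}
\item \emph{Output.} With $\bar\theta=T^{-1}\sum_{i\le T}\theta_i$, return $\hat\theta=\dfrac{1-\delta}{1+2\delta}\,\bar\theta$.
\end{enumerate}

The reason for the improved rate is as follows. The multiplier $\Lambda\lambda_i$ may be of order $1/\alpha$, so $g_i$ can be large, but only in rounds with $\ell_i(\theta_i)>0$. We compare the iterates with a near-optimal classifier whose threshold $\eps$ has been increased by $\delta$. This widening costs at most $\delta$ in risk. In exactly the rounds with a large gradient it earns a credit $\delta\Lambda\lambda_i$, which cancels the large part of the squared-gradient term. The remaining fluctuations are controlled relative to $\alpha_j$, and the final shrinkage removes them.

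The ingredients have well-known origins. Paying for squared gradients with a margin is the idea behind the perceptron mistake bound \citep{FS99}. The update of $\theta$ is online gradient descent \citep{Z03}, the update of $w$ is the Prod rule of \citet{CMS07}, and the averaging is an online-to-batch conversion \citep{CCG04}. Gradient steps were paired with multiplicative weights by \citet{CHW12}. Restoring feasibility by mixing with a safe rule is used by \citet{RT11} and \citet{KDH26}. The new point is that the threshold $\eps$ supplies a margin for the constraints, which removes the squared multiplier from the bound.

\section{Theoretical Properties}\label{sec:theory}

Section~\ref{sec:fisher} relates the hinge-constrained problem to the true ambiguity. Sections~\ref{sec:finite} and~\ref{sec:lower} determine its minimax rate.

\subsection{Fisher consistency and excess risk}\label{sec:fisher}

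The population results of \citet{WQ18} keep the 0-1 loss in the constraints, whereas $R_H^*$ is defined with hinge constraints. Hence \eqref{eq:old} does not by itself compare the learner with the Bayes rule. Randomization provides this comparison.

We describe a randomized classifier by the probabilities $q_j(x)$ of omitting label $j$, where $q_1+q_{-1}\le1$. Its non-coverage rates are $N_j(q)=E_jq_j$, and its ambiguity is $R(q)=E(1-q_1-q_{-1})$. The \emph{randomized version} of $(f,\eps)$ replaces $f(x)$ by $f(x)+U$, where $U$ is drawn uniformly from $[-1,1]$ for each prediction. It has $q_j=\min\{1,(z_j)_+/2\}$. This is the familiar reading of a ramp loss as the error of a randomized rule; see \citet{GCGF16}. Let $\beta_{\pm1}\in(0,1/2]$ be target non-coverage rates.

\begin{assumption}\label{as:gap}
There are $c>0$, $t_1\in(0,\frac12-c]$ and $t_{-1}\in[\frac12+c,1)$ with $P_1(\eta(X)<t_1)=\beta_1$ and $P_{-1}(\eta(X)>t_{-1})=\beta_{-1}$.
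\end{assumption}

This is Assumption 2 of \citet{WQ18}. The Bayes rule of \citet{Lei14} is then $q_1^*=\Ind{\eta<t_1}$, $q_{-1}^*=\Ind{\eta>t_{-1}}$. Put $f^*=2(q_{-1}^*-q_1^*)$.

\begin{theorem}\label{thm:fisher}
Let $\alpha_j=2\beta_j$, let $(f,\eps)$ be feasible with $\eps\ge1$, and let $q$ be its randomized version. Then $N_j(q)\le\beta_j$ for both $j$. Under Assumption~\ref{as:gap}, the pair $(f^*,1)$ is feasible and
\[
0\le R(q)-R(q^*)\le\frac1{4c}\{R_H(f,\eps)-R_H(f^*,1)\}.
\]
\end{theorem}

\subsection{Finite-sample properties}\label{sec:finite}

Our main result makes no assumption on $P$.

\begin{theorem}\label{thm:upper}
Let $n\ge2$, $B\ge1$ and $\eps_0\in\{0,1\}$, and let $(\hat f,\hat\eps)\in\cM$ be the output of the learner in Section~\ref{sec:method}. With probability at least $1-\zeta$,
\begin{enumerate}
\item[(i)] $L_j(\hat f,\hat\eps)\le\alpha_j$ for $j=\pm1$, and
\item[(ii)] $\displaystyle R_H(\hat f,\hat\eps)-R_H^*\le\min\Bigg\{10,\ 400\sqrt{\frac{B^2+B\log(9/\zeta)}{m}}\Bigg\}$.
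\end{enumerate}
\end{theorem}

Compared with \eqref{eq:old}, the factor $1/\alpha$ becomes $1/\sqrt\alpha$, and $B\log(1/\zeta)$ becomes $B+\sqrt{B\log(1/\zeta)}$. Each level is also paired with the size of its own class. We have not optimized the numerical constants. Together with Theorem~\ref{thm:fisher}, the bound controls the true ambiguity.

\begin{corollary}\label{cor}
Run the learner with $\eps_0=1$ and $\alpha_j=2\beta_j$, and let $\hat q$ be the randomized version of its output. With probability at least $1-\zeta$, we have $N_j(\hat q)\le\beta_j$ for both $j$ and, under Assumption~\ref{as:gap},
\[
R(\hat q)-R(q^*)\le\frac{100}{c}\sqrt{\frac Dm}+\frac{1}{c\min_j\pi_j\alpha_j}\inf_{\|h\|_{\cH}\le B}E|h(X)-f^*(X)| .
\]
\end{corollary}

Suppose that $\cH$ is dense in $L^1(P_X)$, where $P_X$ is the law of $X$. Taking $B\to\infty$ and $\zeta\to0$ with $D=o(n)$, the ambiguity then converges in probability to the Bayes ambiguity.

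\subsection{Lower bounds}\label{sec:lower}

In this subsection $\eps_0=0$. We say that a learner \emph{fails at accuracy} $\Delta$ if it returns no pair, or an infeasible pair, or a pair with $R_H-R_H^*\ge\Delta$. Learners may be randomized and may know $\pi_{\pm1}$. By the linear kernel we mean $K(x,x')=x^Tx'$ on the unit ball of $\mathbb R^p$.

\begin{theorem}\label{thm:lower}
Let $B\ge3$ and $\alpha_{\pm1}\le1/4$. Fix $n$ and the class probabilities, and let $j$ be a class with $\pi_j\le1/2$.
\begin{enumerate}
\item[(a)] Suppose that some $\lfloor B^2\rfloor$ points of $\cX$ have a Gram matrix with smallest eigenvalue at least $1/2$. For every learner, even one with outputs outside $\cM$, there are $P_{\pm1}$ under which it fails at accuracy $\frac1{360}\min\{1,B/\sqrt{m_j}\}$ with probability at least $1/6$.
\item[(b)] Let $K$ be the linear kernel and $\zeta\le1/8$. For every learner with outputs in $\cM$, there are $P_{\pm1}$ under which it fails at accuracy $\frac18\min\{1,\sqrt{B\log(1/\zeta)/m_j}\}$ with probability greater than $\zeta$.
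\end{enumerate}
\end{theorem}

The condition in (a) holds for the linear kernel when $p\ge B^2$. It also holds for the Gaussian kernel on $\mathbb R^p$ for every $p\ge1$, since the points can be placed far apart.

Suppose that $m=m_j$ for a class with $\pi_j\le1/2$. This is always so when the two levels are equal, and also when the classes are balanced. For the linear kernel with $p\ge B^2$, Theorems~\ref{thm:upper} and~\ref{thm:lower} then show that the best accuracy attainable within $\cM$ at confidence $1-\zeta$ is, up to universal constants,
\[
\min\Bigg\{1,\ \sqrt{\frac{B^2+B\log(1/\zeta)}{m}}\Bigg\}.
\]
The last theorem shows that program \eqref{eq:erm} does not attain this rate.

\begin{theorem}\label{thm:erm}
Let $B\ge3$, $n\ge8B^2$ and $\alpha_1=\alpha_{-1}=\alpha\le1/4$, and let $K$ be the linear kernel with $p\ge n^2$. Let $\alpha'_{\pm1}\le\alpha$ be arbitrary functions of the labels $Y_1,\dots,Y_n$. There is a distribution with $\pi_{\pm1}=1/2$ under which \eqref{eq:erm} fails at accuracy $B/(3\alpha\sqrt n)$ with probability at least $1/10$, however ties are broken.
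\end{theorem}

The obstacle is that the hinge loss can overfit by order $B/\sqrt n$ even when its empirical value is zero. \citet{SST10} observed a similar effect for non-smooth losses in unconstrained learning.

\section{Algorithms}\label{sec:alg}

The set $\Theta$ is the product of a ball in $\cH$ and a polygon in $\mathbb R^2$. Projection therefore rescales $h$ when its norm exceeds $B$, and moves $(u_1,u_{-1})$ to the nearest point of the polygon. Round $i$ adds a multiple of $K(X_i,\cdot)$ to $h$, and the norm is maintained through
\[
\|h+aK(x,\cdot)\|_{\cH}^2=\|h\|_{\cH}^2+2ah(x)+a^2K(x,x).
\]
The total cost is $O(n^2)$ kernel evaluations and arithmetic operations, or $O(np)$ operations for the linear kernel. The intercept and the threshold are recovered as $\hat b=(\hat u_{-1}-\hat u_1)/2$ and $\hat\eps=1-(\hat u_1+\hat u_{-1})/2$.

\section{Conclusion and future works}\label{sec:conc}

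The cost of learning hinge-constrained confidence sets is governed by $n\alpha$, whereas tightened empirical risk minimization is governed by $n\alpha^2$. A one-pass learner attains the optimal rate with no extra logarithmic factor.

Our lower bounds do not cover the case in which only the majority class attains $m$. We also do not know whether the term $B\log(1/\zeta)$ is needed for learners allowed to leave $\cM$. The results are worst-case statements, and we have not compared the methods numerically. Such a comparison, and an extension to more than two classes, are natural next steps.

\section*{Supplementary Material}

\subsection*{Proof of Theorem~\ref{thm:fisher}}

Since $q_j\le(z_j)_+/2$, we have $N_j(q)\le L_j/2\le\beta_j$. The pair $(f^*,1)$ has $z_j=2(q_j^*-q_{-j}^*)$. Its randomized version is therefore $q^*$, and $L_j(f^*,1)=2\beta_j$.

Let $A_j=E(q_j^*-q_j)$ and $G_j=\pi_j\{\beta_j-N_j(q)\}\ge0$. Pointwise, $(q_1^*-q_1)(t_1-\eta)\ge0$. Hence $G_1=E\{(q_1^*-q_1)\eta\}\le t_1A_1$. In the same way, $G_{-1}\le(1-t_{-1})A_{-1}$. It follows that $A_j\ge0$ and $A_j-2G_j\ge2cA_j$. Moreover, $R(q)-R(q^*)=A_1+A_{-1}\ge0$.

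We claim that $(2-z_{-j})_+\ge2(1-q_{-j})+2q_j$ at every point. If $z_j\le0$, then $q_j=0$ and the claim follows from the formula for $q_{-j}$. If $z_j>0$, then $\eps\ge1$ gives $z_{-j}\le-z_j<0$. In that case $q_{-j}=0$ and $2-z_{-j}\ge2+2q_j$, as claimed. Taking expectations gives
\[
R_H(f,\eps)\ge2R(q)+4\sum_j\pi_jN_j(q),
\]
with equality for $(f^*,1)$. Thus $R_H(f,\eps)-R_H(f^*,1)\ge2\sum_j(A_j-2G_j)\ge4c(A_1+A_{-1})$. \qed

\subsection*{Proof of Theorem~\ref{thm:upper}}

We use a standard martingale form of the Chernoff bound.

\begin{lemma}\label{lem}
Let $\xi_1,\dots,\xi_T\in[0,M]$ be adapted to a filtration $(\mathcal G_i)$, let $\mu_i=E(\xi_i\mid\mathcal G_{i-1})$, and let $0<a\le1$. Each of the following holds with probability at least $1-e^{-\tau}$:
\[
\sum_i\xi_i\le(1+a)\sum_i\mu_i+\frac{M\tau}{a},\qquad \sum_i\xi_i\ge(1-a)\sum_i\mu_i-\frac{M\tau}{a}.
\]
\end{lemma}

\begin{proof}
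By convexity and $e^{\pm a}-1\le\pm a+a^2$, we have $E(e^{\pm a\xi_i/M}\mid\mathcal G_{i-1})\le\exp\{(\pm a+a^2)\mu_i/M\}$. So $\exp[M^{-1}\sum_i\{\pm a\xi_i-(\pm a+a^2)\mu_i\}]$ has mean at most one. Apply Markov's inequality.
\end{proof}

\paragraph{Step 1: the tuning sample.}
Apply Lemma~\ref{lem} to the label counts, with $a=1$ and with $a=1/2$. With probability at least $1-4e^{-\tau}$, we have $T\pi_j/2-2\tau\le T_j\le2T\pi_j+\tau$ for both $j$. Since $T\ge n/3$, this gives
\begin{equation}\label{eq:mhat}
\frac m{12}-\frac{3\tau}2\le\hat m\le T\min_j\pi_j\alpha_j .
\end{equation}
Condition on tuning labels that satisfy \eqref{eq:mhat}. We will show that, with conditional probability at least $1-5e^{-\tau}$,
\begin{equation}\label{eq:goal}
\hat\theta\text{ is feasible}\quad\text{and}\quad R_H(\hat\theta)-R_H^*\le\min\{10,\ 100\sqrt{D/\hat m}\}.
\end{equation}
This proves the theorem, because $9e^{-\tau}=\zeta$. Indeed, if $m\le1600D$, the bound in (ii) equals $10$. Otherwise $m\ge72\tau$, and \eqref{eq:mhat} gives $\hat m\ge m/16$.

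If $\hat m\le100D$, then $\hat\theta=0$ and \eqref{eq:goal} is immediate. So assume $\hat m>100D$. Then $\delta<1$, and $\Lambda\ge20$ because $\hat m\le T/2$.

\paragraph{Step 2: the comparator.}
A feasible $\theta\in\cM$ has $u_j-B\le L_j(\theta)\le1$, so $u_j\le2B$. If some $u_j<-2B$, raise it to $-2B$. This leaves $L_j=0$, does not increase $R_H$, and gives $u_1+u_{-1}\le0$. Hence $R_H^*$ is the infimum of $R_H$ over the feasible points of $\Theta$. These form a bounded closed convex set, and $R_H$ is convex and continuous. The infimum is therefore attained at some $\theta^*$. Define
\[
\theta'=\frac{\theta^*}{1+\delta},\qquad\theta^\circ=\theta'-\delta\,(0,1,1).
\]
Both lie in $\Theta$, since $2B/(1+\delta)+\delta\le2B$. In particular $\|\theta^\circ\|^2\le9B^2$. By \eqref{eq:shrink},
\begin{equation}\label{eq:comp}
(1+\delta)L_j(\theta')\le\alpha_j,\qquad(1+\delta)R_H(\theta')\le R_H^*+2\delta .
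\end{equation}

\paragraph{Step 3: cancellation of the large gradients.}
Projection onto $\Theta$ does not increase the distance to $\theta^\circ$. Expanding $\|\theta_i-\nu g_i-\theta^\circ\|^2$ and summing over $i\le T$ gives
\begin{equation}\label{eq:ogd}
\sum_i\langle g_i,\theta_i-\theta^\circ\rangle\le\frac{9B^2\Lambda}{\delta}+\frac\nu2\sum_i\|g_i\|^2 .
\end{equation}
Let $J_i=\Ind{\ell_i(\theta_i)>0}$. The weights stay positive because $\rho\alpha_j<1/3$, so $0<\lambda_i<1$. Hence $\|g_i\|^2\le4+4\Lambda^2\lambda_iJ_i$, and
\[
\frac\nu2\|g_i\|^2\le\frac\delta{20}+\delta\Lambda\lambda_iJ_i .
\]
The vector $g_i$ is a subgradient of $r_i+\Lambda\lambda_i\ell_i$ at $\theta_i$. Also $\langle g_i,(0,1,1)\rangle\ge-1+\Lambda\lambda_iJ_i$. Therefore
\[
\langle g_i,\theta_i-\theta^\circ\rangle\ge r_i(\theta_i)-r_i(\theta')+\Lambda\lambda_i\{\ell_i(\theta_i)-\ell_i(\theta')\}-\delta+\delta\Lambda\lambda_iJ_i .
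\]
When we insert the last two displays in \eqref{eq:ogd}, the terms $\delta\Lambda\lambda_iJ_i$ cancel. We obtain
\begin{equation}\label{eq:regret}
\sum_i\{r_i(\theta_i)-r_i(\theta')\}+\Lambda\sum_i\lambda_i\{\ell_i(\theta_i)-\ell_i(\theta')\}\le\frac{9B^2\Lambda}\delta+1.05\,\delta T .
\end{equation}

\paragraph{Step 4: concentration.}
The iterate $\theta_i$ is determined by the first $i-1$ observations. By Lemma~\ref{lem} with $a=\delta$, \eqref{eq:comp} and convexity of $R_H$, each of the following holds with probability at least $1-e^{-\tau}$:
\begin{align}
\sum_ir_i(\theta')&\le T(R_H^*+2\delta)+5B\tau/\delta,\label{eq:c1}\\
\sum_ir_i(\theta_i)&\ge T(1-\delta)R_H(\bar\theta)-5B\tau/\delta,\label{eq:c2}\\
\sum_i\lambda_i\{\ell_i(\theta')-\alpha_{Y_i}\}&\le3B\tau/\delta.\label{eq:c3}
\end{align}
For \eqref{eq:c3}, let $\mathcal G_{i-1}$ be generated by the first $i-1$ observations and $Y_i$. The conditional mean of $\lambda_i\ell_i(\theta')$ is then $\lambda_iL_{Y_i}(\theta')\le\lambda_i\alpha_{Y_i}/(1+\delta)$.

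\paragraph{Step 5: the weights detect a violated constraint.}
Let $\ell\in[0,3B]$ and $x=\rho(\ell-\alpha_j)$, so that $-\delta/3\le x\le\delta$. The ratio $x^2/(1+x)$ is at most $\delta\rho\ell$ when $x\ge0$, and at most $\delta\rho\alpha_j$ when $x<0$. Thus
\[
\frac1{1+x}=1-x+\frac{x^2}{1+x}\le1-\rho\{(1-\delta)\ell-(1+\delta)\alpha_j\}.
\]
Put $V_j(\theta)=\pi_j\{(1-\delta)L_j(\theta)-(1+\delta)\alpha_j\}$. Given the first $i-1$ observations, $w_{j,i}/w_{j,i+1}$ has mean at most $1-\rho V_j(\theta_i)\le e^{-\rho V_j(\theta_i)}$. So $w_{j,T+1}^{-1}\exp\{\rho\sum_iV_j(\theta_i)\}$ has mean at most one. By Markov's inequality and convexity of $V_j$, with probability at least $1-2e^{-\tau}$,
\[
\log w_{j,T+1}\ge\rho TV_j(\bar\theta)-\tau,\qquad j=\pm1 .
\]
Let $W_i=1+w_{1,i}+w_{-1,i}$ and $V=\max\{0,V_1(\bar\theta),V_{-1}(\bar\theta)\}$. On this event, $\log W_{T+1}\ge\rho TV-\tau$. On the other hand, $W_1=3\le e^\tau$ and $W_{i+1}=W_i[1+\rho\lambda_i\{\ell_i(\theta_i)-\alpha_{Y_i}\}]$. Using $\log(1+x)\le x$, we get
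\begin{equation}\label{eq:c4}
\sum_i\lambda_i\{\ell_i(\theta_i)-\alpha_{Y_i}\}\ge TV-\frac{2\tau}\rho=TV-\frac{6B\tau}\delta .
\end{equation}

\paragraph{Step 6: feasibility and risk.}
With probability at least $1-5e^{-\tau}$, all of \eqref{eq:c1}--\eqref{eq:c4} hold. Insert them in \eqref{eq:regret} and divide by $T$:
\[
(1-\delta)R_H(\bar\theta)+\Lambda V\le R_H^*+3.05\,\delta+\frac{10B\tau+9\Lambda D}{T\delta}.
\]
Since $10B\tau\le\Lambda D/2$, the last term is at most $95D/(\hat m\delta)=0.95\,\delta$. Put $\tilde\theta=(1-\delta)\bar\theta$ and $v=TV/\hat m\ge0$, so that $\Lambda V=10v$. By \eqref{eq:shrink} and the upper bound in \eqref{eq:mhat},
\begin{equation}\label{eq:pen}
R_H(\tilde\theta)+10v\le R_H^*+6\delta,\qquad L_j(\tilde\theta)\le(1+\delta)\alpha_j+\frac V{\pi_j}\le(1+\delta+v)\alpha_j .
\end{equation}
So $\tilde\theta/(1+\delta+v)$ is a feasible point of $\Theta$, and \eqref{eq:shrink} gives $R_H^*\le R_H(\tilde\theta)+2\delta+2v$. Together with \eqref{eq:pen}, this forces $v\le\delta$. Hence $\hat\theta=\tilde\theta/(1+2\delta)$ is feasible, and
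\[
R_H(\hat\theta)\le R_H(\tilde\theta)+4\delta\le R_H^*+10\delta .
\]
This is \eqref{eq:goal}. \qed

\subsection*{Proof of Corollary~\ref{cor}}

Let $\|h\|_{\cH}\le B$, $s=E|h-f^*|$ and $a=\min_j\pi_j\alpha_j$. The point $\theta=(h,0,0)$ represents $(h,1)$. It satisfies $L_j(\theta)\le\alpha_j+s/\pi_j\le(1+s/a)\alpha_j$ and $R_H(\theta)\le R_H(f^*,1)+s$. By \eqref{eq:shrink}, $\theta/(1+s/a)$ is feasible and $R_H^*\le R_H(f^*,1)+3s/a$. Now combine Theorems~\ref{thm:fisher} and~\ref{thm:upper}. \qed

\subsection*{Proof of Theorem~\ref{thm:lower}}

By symmetry take $j=1$, so that $\pi_1\le1/2\le\pi_{-1}$. We may assume that the learner always returns a pair. We use two standard inequalities \citep[Lemmas 2.5 and 2.6]{T09}. For laws $P,Q$ and any event $A$, we have $\mathrm{TV}(P,Q)\le\sqrt{\mathrm{KL}(Q\|P)/2}$ and $P(A)+Q(A^c)\ge\frac12e^{-\mathrm{KL}(Q\|P)}$.

\paragraph{Part (a).}
We use Assouad's method with paired points, as \citet{KDH26} do for the 0-1 loss. Here the pairs carry class-$1$ mass of order $\alpha_1$ only. Let $d=\lfloor B^2/9\rfloor\ge B^2/18$, and put
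\[
\gamma=\min\Big\{\frac14,\ \frac12\sqrt{\frac d{m_1}}\Big\}\ge\frac19\min\Big\{1,\frac B{\sqrt{m_1}}\Big\},\qquad\omega=\frac{2\alpha_1}{5+\gamma}\le\frac1{10}.
\]
From the given points choose $x_0$ and $x_{k,\pm1}$ for $k=1,\dots,d$. For $\sigma\in\{\pm1\}^d$, call $x_{k,\sigma_k}$ \emph{light} and $x_{k,-\sigma_k}$ \emph{heavy}. The following table defines the distributions and a function $z^\sigma$.
\[
\begin{array}{c|ccc}
&x_0&\text{each light point}&\text{each heavy point}\\\hline
P_{-1}&1/2&1/(4d)&1/(4d)\\
P_1&1-(2+\gamma)\omega&\omega/d&(1+\gamma)\omega/d\\
z^\sigma&0&2&1/2
\end{array}
\]
By the eigenvalue condition, the minimum-norm interpolant $h$ of $-z^\sigma$ has $\|h\|_{\cH}^2\le2(4+\frac14)d\le B^2$. So $\theta^\sigma=(h,0,2\alpha_{-1})$ belongs to $\cM$. It has $z_1=z^\sigma$ and $z_{-1}=2\alpha_{-1}-z^\sigma$, and hence $L_j(\theta^\sigma)=\alpha_j$ for both $j$. Thus $R_H^*\le R_H(\theta^\sigma)$.

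Consider any feasible pair $(f,\eps)$ and write $z=z_1$. The class $-1$ constraint, restricted to $x_0$, gives $2-2\eps\le z(x_0)+2\alpha_{-1}$. Consequently
\[
(2-z_{-1})_+\ge2\eps+z\ge2-2\alpha_{-1}-z(x_0)+z .
\]
Let $\mu=\pi_{-1}/\{4(1+\gamma)\omega\}$, so that $\mu\ge2\pi_{-1}\ge\pi_1$. Adding the nonpositive quantity $(\mu-\pi_1)(E_1z_+-\alpha_1)$ to the risk, we find
\begin{equation}\label{eq:lag}
R_H(f,\eps)\ge\pi_1(2-2\alpha_{-1})-(\mu-\pi_1)\alpha_1+\sum_x\Phi_x(z(x)),
\end{equation}
where
\[
\Phi_x(s)=\pi_{-1}P_{-1}(x)(2-s)_++P_1(x)\{\pi_1s+(\mu-\pi_1)s_+\}-\pi_1s\,\Ind{x=x_0}.
\]
Equality holds in \eqref{eq:lag} at $\theta^\sigma$. Each $\Phi_x$ is convex, and its slopes show that it is minimized at $z^\sigma(x)$:
\begin{itemize}
\item At a heavy point, the slope on $(0,2)$ is zero.
\item At a light point, the slope is $-\pi_{-1}\gamma/\{4d(1+\gamma)\}\le-\gamma/(10d)$ on $(0,2)$, and it is positive on $(2,\infty)$.
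\item At $x_0$, the slope is negative on $(-\infty,0)$. On $(0,2)$ it equals $\mu P_1(x_0)-\pi_{-1}/2-\pi_1$. This is at least $\pi_{-1}-\pi_1\ge0$, because $P_1(x_0)\ge3/4$.
\end{itemize}
Let $q=\min\{1,z_+/2\}$, and let $q_L$ and $q_H$ be its averages over the light and the heavy points. Since $(2-z)_+\ge2(1-q)$, we conclude that
\[
R_H(f,\eps)-R_H^*\ge\frac\gamma{10d}\sum_{x\text{ light}}\{2-z(x)\}_+\ge\frac\gamma5(1-q_L).
\]
The class $1$ constraint gives $q_L+(1+\gamma)q_H\le\alpha_1/(2\omega)=1+(1+\gamma)/4$. Hence $q_H\le\frac14+(1-q_L)$, and $S:=q_L-q_H\ge\frac34-2(1-q_L)$. A pair with $S\le1/2$ is therefore infeasible or has excess risk at least $\gamma/40$.

It remains to bound $S$ for the output of the learner. If $\sigma$ and $\sigma'$ differ in one coordinate, the divergence between the two laws of the sample is
\[
n\pi_1\frac\omega d\,\gamma\log(1+\gamma)\le\frac{m_1\gamma^2}{2d}\le\frac18 .
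\]
Their total variation distance is thus at most $1/4$. Draw $\sigma$ uniformly and write
\[
S=\frac1d\sum_k\sigma_k\{q(x_{k,1})-q(x_{k,-1})\}.
\]
Each expression in braces is a statistic with values in $[-1,1]$, so each summand has mean at most $1/4$. Markov's inequality for $1+S\ge0$ gives $\Pr(S>1/2)\le5/6$. Hence for some $\sigma$ the learner fails at accuracy $\gamma/40$ with probability at least $1/6$. This proves (a).

\paragraph{Part (b).}
Let $e$ be a unit vector, $\gamma=\frac13\min\{1,\sqrt{B\log(1/\zeta)/m_1}\}$ and $k=1+\gamma$. We define two laws $P$ and $Q$. Under both, class $-1$ is concentrated at $e/B$ and class $1$ on $\{0,e\}$. The class-$1$ mass of $e$ is $\alpha_1/B$ under $P$, and $k\alpha_1/B$ under $Q$.

For $\theta\in\cM$, put $y=-h(e)/B\in[-1,1]$. Suppose that $\theta$ is feasible for $Q$. Then $u_{-1}\le\alpha_{-1}+y$, and
\[
\Big(1-\frac{k\alpha_1}B\Big)(u_1)_++\frac{k\alpha_1}B(u_1+By)_+\le\alpha_1 .
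\]
Dropping the first term gives $u_1\le B(1/k-y)$. Dropping the positive parts gives $u_1\le k\alpha_1(1/k-y)$. Since $k\alpha_1\le1\le B$, one of these implies $u_1\le1/k-y$, whatever the sign of $1/k-y$.

Under $P$, dropping the positive parts in the risk gives
\[
R_H(\theta)\ge\pi_{-1}(2-u_1-y)+\pi_1(2-u_{-1}+\alpha_1y).
\]
Equality holds for $h(x)=-Be^Tx$, $u_1=0$ and $u_{-1}=1+\alpha_{-1}$. This point lies in $\cM$ and is feasible for $P$. So every $\theta$ that is feasible for $Q$ has, under $P$,
\[
R_H(\theta)-R_H^*\ge\pi_{-1}(1-u_1-y)+\pi_1(1-\alpha_1)(1-y)\ge\frac12\Big(1-\frac1k\Big)\ge\frac{3\gamma}8 .
\]
Bounding the divergence by the $\chi^2$ distance gives $\mathrm{KL}(Q^n\|P^n)\le2\gamma^2m_1/B\le\frac29\log(1/\zeta)$. Let $A$ be the event that the output is feasible for $Q$. Since $\zeta\le1/8$,
\[
P^n(A)+Q^n(A^c)\ge\tfrac12\zeta^{2/9}>2\zeta .
\]
So under $P$ or under $Q$, the learner fails at accuracy $3\gamma/8$ with probability greater than $\zeta$. \qed

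\subsection*{Proof of Theorem~\ref{thm:erm}}

Let $e_1,\dots,e_p$ be the standard basis. We use two laws with $\pi_{\pm1}=1/2$. Under $P$, $X$ is uniform on $\{e_1,\dots,e_p\}$ and independent of $Y$. Under $Q$, given $Y$, we set $X=Ye_1$ with probability $1-\alpha/2$ and $X=-Ye_1$ otherwise.

The labels have the same law under $P$ and $Q$. By Hoeffding's inequality and $n\ge72$, we have $n/3\le n_1\le2n/3$ with probability at least $1-2e^{-n/18}>0.96$. Condition on such labels, which fixes $\alpha'_{\pm1}$. We show that \eqref{eq:erm} fails with conditional probability at least $1/4$ under one of the two laws. The two unconditional failure probabilities then sum to at least $0.24$, which proves the theorem. If a level is negative, the program has no solution, so assume $\alpha'_{\pm1}\ge0$.

\paragraph{Case 1: $\alpha_1'\ge\alpha-B/(2\sqrt n)$.}
Under $P$, the $X_i$ are distinct with probability at least $1-n^2/(2p)\ge1/2$. Work on this event. Let $a_j$ be the average of $Y_ih(X_i)$ over class $j$. The Bessel and Cauchy--Schwarz inequalities give $n_1a_1^2+n_{-1}a_{-1}^2\le B^2$. The empirical constraints give $u_j\le\alpha_j'+a_j$. Hence
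\[
\widehat R_H\ge2-\sum_j\frac{n_j}n(u_{-j}+a_j)\ge2-\sum_j\frac{n_{-j}}n\alpha_j'-(a_1+a_{-1}).
\]
Over the ellipse, $a_1+a_{-1}$ has the unique maximizer
\[
a_j^*=B\sqrt{\frac{n_{-j}}{n\,n_j}}\in\Big[\frac B{\sqrt{2n}},\frac12\Big].
\]
The choice $h(x)=\sum_iY_ia^*_{Y_i}X_i^Tx$ and $u_j=\alpha_j'+a_j^*\le3/4$ lies in $\cM$, satisfies the empirical constraints, and attains equality throughout. So every solution of \eqref{eq:erm} has $u_1=\alpha_1'+a_1^*$. Since $|Eh(X)|\le B/\sqrt p\le B/n$, every solution satisfies
\[
L_1\ge u_1-Eh(X)\ge\alpha_1'+\frac B{\sqrt{2n}}-\frac Bn>\alpha_1'+\frac B{2\sqrt n}\ge\alpha,
\]
and is infeasible.

\paragraph{Case 2: $\alpha_1'<\alpha-B/(2\sqrt n)$.}
Under $Q$, the pair $f(x)=e_1^Tx$, $\eps=0$ has $L_{\pm1}=R_H=\alpha$, so $R_H^*\le\alpha$. For any pair in $\cM$, put $s_j=z_j(-je_1)$. Since $z_1+z_{-1}\le2$, the point $-je_1$ contributes to $R_H$ at least
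\[
\frac12\Big(1-\frac\alpha2\Big)(2-s_j)_++\frac\alpha4(s_j)_+\ge\frac\alpha2+\frac{1-\alpha}2(2-s_j)_+ .
\]
Therefore $R_H-R_H^*\ge\frac38(2-s_1)$.

The number of class-$1$ observations at $-e_1$ is binomial. In the present case $\alpha>B/(2\sqrt n)$, so its mean is $n_1\alpha/2>B\sqrt n/12>1$. A binomial variable with mean greater than one is at least its mean with probability greater than $1/4$ \citep{GM14}. On that event the empirical constraint forces $s_1\le2\alpha_1'/\alpha<2-B/(\alpha\sqrt n)$. Every solution then has excess risk greater than $3B/(8\alpha\sqrt n)$. \qed

\end{document}
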